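# Adaptive Smoothing and Gaussian Width: Oracle Complexity of Generalized Fermat–Torricelli Problems with Arbitrary Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization, over a compact convex set $\Omega\subset\mathbb R^n$, of the mean generalized distance to $m$ closed convex targets. The dynamic $F$ and the set $\Omega$ are known. A target is accessed by evaluating Nesterov's smoothing of its distance function with a quadratic prox-function chosen by the method. We show that accuracy $\varepsilon$ is reached with $O(S\ln^{3/2}S)$ evaluations per target, where $S=2+\sqrt{\omega(\Omega)\omega(F)/\varepsilon}$ and $\omega$ denotes Gaussian width. Consequently, for every dynamic and every $m$, accuracy $\delta$ relative to the generalized diameter of $\Omega$ requires only $\widetilde O(\sqrt{n/\delta})$ evaluations per target. Standard smoothing gives $O(\sqrt n/\delta)$, and cutting planes give $O(n\ln(1/\delta))$. Only evaluations are counted, and auxiliary computations are assumed exact. For deterministic methods we prove that the width bound is optimal up to logarithms. We also prove that some dynamics require of order $(n/\ln n)^{1/3}\delta^{-2/3}$ rounds when $\delta$ lies between $(\ln n)/n$ and a small constant. Both lower bounds hold even if any convex function may be minimized over each target in each round.

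**Key words.** generalized Fermat–Torricelli problem, Nesterov's smoothing technique, Gaussian width, center of gravity method, oracle complexity

**AMS subject classifications.** 90C25, 90C60, 90B85, 52A23

## 1. Introduction

Fermat asked for a point whose total distance to given points is least. His question has grown into a family of location models in which points are replaced by sets and the Euclidean norm by an arbitrary gauge. Nam, An, Rector, and Sun [16] developed smoothing, majorization–minimization (MM), and subgradient algorithms for these models. In this paper we ask how often each set must be consulted when nothing is assumed about the gauge.

Let the *dynamic* $F\subset\mathbb R^n$ be compact and convex with $0\in\operatorname{int}F$, and write $\sigma_F(x):=\sup\{\langle x,u\rangle\mid u\in F\}$. The *generalized distance* to a set $\Theta$ is

$$d_F(x;\Theta):=\inf\{\sigma_F(x-w)\mid w\in\Theta\}.$$

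Given nonempty closed convex *targets* $\Omega_1,\dots,\Omega_m$ and a nonempty compact convex *constraint set* $\Omega$, we consider the problem

$$\text{minimize } T(x):=\frac1m\sum_{i=1}^m d_F(x;\Omega_i)\ \text{ subject to } x\in\Omega. \tag{1}$$

Denote its optimal value by $T^*$. The natural scale for the error is the *generalized diameter*

$$D:=\max\{\sigma_F(x-x')\mid x,x'\in\Omega\},$$

which bounds the variation of $T$ on $\Omega$. We say that $x\in\Omega$ has *relative accuracy* $\delta$ if $T(x)\le T^*+\delta D$.

Nesterov's technique [18], applied with a quadratic prox-function, replaces $d_F(x;\Omega_i)$ by

$$\max\Big\{\langle x,u\rangle-\sigma_{\Omega_i}(u)-\frac\mu2\big\langle B^{-1}(u-y),u-y\big\rangle\ \Big|\ u\in F\Big\}, \tag{2}$$

where $\mu>0$, $y\in F$, and $B$ is positive definite. An *evaluation* returns the value and the maximizer in (2) for parameters $x,y,B,\mu$ chosen by the method. If $\Omega_i$ is a point and $B=I$, an evaluation is the projection onto $F$ used in [16, Algorithm 2]. In general it is a convex problem involving $F$ and one target, as is the generalized projection used in [16, Algorithm 3].

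Throughout, a method knows $F$ and $\Omega$ and may compute exactly with them and with earlier answers. We count accesses to the targets and make no claim about running time.

Two classical bounds hold for every dynamic. Smoothing with a fixed prox-function, followed by the accelerated gradient method, uses $O(\operatorname{diam}\Omega\cdot\operatorname{diam}F/\varepsilon)$ evaluations per target to reach error $\varepsilon$. After rounding by John's ellipsoid, this becomes $O(\sqrt n/\delta)$; see [18, 19]. The center of gravity method uses $O(n\ln(1/\delta))$ evaluations per target [17]. Better results exist in special geometries, such as Euclidean distances to points [4] and box-simplex games [9, 21]. We know of no earlier polynomial improvement of the two bounds for arbitrary dynamics.

Our main result, Theorem 4.1, replaces the diameters by *Gaussian widths* and takes a square root. Up to logarithms, the error after $N$ evaluations per target is

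$$\frac{\omega(\Omega)\,\omega(F)}{N^2}\qquad\text{instead of}\qquad\frac{\operatorname{diam}\Omega\cdot\operatorname{diam}F}{N}.$$

A linear change of variables always gives $\omega(\Omega)\omega(F)=O(Dn\ln(n+1))$. Hence $\widetilde O(\sqrt{n/\delta})$ evaluations per target suffice for every $F$ and every $m$ (Theorem 4.2). Apart from logarithms, this improves both classical bounds throughout the range $1/n<\delta<1$. At $\delta=n^{-1/2}$, the count drops from $n$ to $n^{3/4}$.

For deterministic methods, Theorem 5.1 shows that the width bound is optimal up to logarithms. It also shows that polynomial dependence on $n$ is unavoidable for general dynamics, even at a small constant relative accuracy.

Our algorithm evaluates the smoothed objective at a weighted centroid. If the value is high, it makes a cut. Otherwise it moves the prox-centers and enlarges the matrices $B$ along the steps just observed. The weight makes the number of cuts depend on $\omega(\Omega)$. The enlargement discourages repeated steps in one direction, which makes the number of other iterations depend on $\omega(F)$. As in the MM algorithm of [16], each iteration solves an auxiliary Fermat–Torricelli problem for points.

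Several ingredients have precedents. The outer level search follows [11], and cuts generated by proximal steps appear in [7]. Gaussian smoothing of support functions and growing matrix metrics are familiar in online learning [1, 6]. Mean width serves as a potential for nested convex bodies in [3], and the Wills functional measures the complexity of sequential prediction in [15]. For other ways of improving classical rates by adapting to the geometry, in different oracle models, see [10, 12]. Our lower bound combines a resisting oracle [17], a chain of constraints as in [24], and the random compression of the greater-than matrix in [2].

Section 2 develops the tools. Section 3 presents the algorithm for general sums of convex functions, and section 4 applies it to problem (1). Section 5 contains the lower bounds.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbb B$ for the Euclidean unit ball, and $d(\cdot;K)$ for the Euclidean distance to $K$. We put $\|x\|_A:=\langle Ax,x\rangle^{1/2}$. The letter $g$ denotes a standard Gaussian vector, and the *Gaussian width* of a compact convex set $K$ is $\omega(K):=\mathbb E\,\sigma_K(g)$. Comparison with a segment gives

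$$\operatorname{diam}K\le\sqrt{2\pi}\,\omega(K). \tag{3}$$

Constants in $O(\cdot)$ are absolute, and $\widetilde O$ also hides powers of $\ln(2n/\delta)$.

## 2. Nesterov's smoothing technique, Gaussian averaging, and centroid cuts

Let $f\colon\mathbb R^n\to\mathbb R$ be convex with all subgradients in a compact convex set $G$, and let $f^*$ be its conjugate. Given $x$, $y\in G$, $B\succ0$, and $\mu>0$, define

$$\widetilde f(x):=\max_u\Big\{\langle x,u\rangle-f^*(u)-\frac\mu2\|u-y\|_{B^{-1}}^2\Big\}. \tag{4}$$

For $f=d_F(\cdot;\Omega_i)$, the conjugate equals $\sigma_{\Omega_i}$ on $F$ and $+\infty$ elsewhere, so (4) is (2). If $u$ is the maximizer, we call $s:=\mu B^{-1}(u-y)$ the *step*.

**Proposition 2.1.** *The following properties hold.*

(i) $\widetilde f(x)=f(x-s)+\langle y,s\rangle+\frac1{2\mu}\|s\|_B^2$.

(ii) $f(\xi)\ge\widetilde f(x)+\langle u,\xi-x\rangle+\frac1{2\mu}\|s\|_B^2$ *for all* $\xi\in\mathbb R^n$.

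(iii) $\|s\|_B^2\le\mu\,\|s\|\operatorname{diam}G$.

(iv) *If $B\succeq tI$ with $t>0$, and $s'$ is the step for the matrix $B+tI$, then* $\|s\|\le2\|s'\|$.

*Proof.* Optimality in (4) gives $x-s\in\partial f^*(u)$, that is, $u\in\partial f(x-s)$. Substituting $f^*(u)=\langle x-s,u\rangle-f(x-s)$ and $u=y+Bs/\mu$ into (4) proves (i). The subgradient inequality at $x-s$ then gives (ii). Part (iii) follows from $\|s\|_B^2=\mu\langle u-y,s\rangle$ and $u,y\in G$.

For (iv), monotonicity of $\partial f$ gives $\langle Bs-(B+tI)s',s'-s\rangle\ge0$. Thus

$$t\|s-s'\|^2\le\|s-s'\|_B^2\le t\langle s',s-s'\rangle,$$

and so $\|s-s'\|\le\|s'\|$. ∎

For $C\succ0$, define the Gaussian average

$$\Phi_G(W,C):=\mathbb E\,\sigma_G(W+C^{1/2}g).$$

As a function of $W$, it is convex and differentiable, its gradient lies in $G$, and it dominates $\sigma_G$. The next lemma shows that decreasing the covariance pays for the curvature along a short step.

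**Lemma 2.2.** *If $0<h\le1/4$ and $\|s\|_{C^{-1}}\le h$, then*

$$\Phi_G(W+s,C-4ss^\top)\le\Phi_G(W,C)+\langle\nabla\Phi_G(W,C),s\rangle+\|s\|\,e^{-1/(8h^2)}\operatorname{diam}G.$$

*Proof.* We may assume that $s\ne0$ and $h=\|s\|_{C^{-1}}$. Let $Z$ be a centered Gaussian vector with covariance $C-ss^\top/h^2\succeq0$, and put

$$\phi(t):=\mathbb E\,\sigma_G(W+Z+ts/h),\qquad \kappa:=\sqrt{1-4h^2}.$$

With $\gamma$ a standard normal variable, the quantity to be bounded is

$$\mathcal D(\phi):=\mathbb E\phi(h+\kappa\gamma)-\mathbb E\phi(\gamma)-h\,\mathbb E\phi'(\gamma).$$

The function $\phi$ is convex, and the measure $\phi''$ has mass at most $\|s\|\operatorname{diam}G/h$. Since $\mathcal D$ vanishes on affine functions,

$$\mathcal D(\phi)=\int\mathcal D\big((\cdot-a)_+\big)\,\phi''(da).$$

It therefore suffices to show that $\mathcal D((\cdot-a)_+)\le h^2e^{-1/(8h^2)}$ for every $a$.

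Let $\psi$ be the standard normal density, and let $H(b,t):=\mathbb E(t\gamma-b)_+$. Then $\partial_tH(b,t)=\psi(b/t)$ and $\partial_b^2H(b,1)=\psi(b)$. Put $b:=a-h$. Using $1-\kappa\ge2h^2$ and Taylor's formula, we obtain

$$\begin{aligned}
\mathcal D\big((\cdot-a)_+\big)&=\big[H(b,\kappa)-H(b,1)\big]+\big[H(a-h,1)-H(a,1)+h\,\partial_bH(a,1)\big]\\
&\le-2h^2\psi(b/\kappa)+\tfrac12h^2\psi(b)e^{h|b|}.
\end{aligned}$$

If $h|b|\le1/2$, then $\psi(b/\kappa)=\psi(b)e^{-2h^2b^2/\kappa^2}\ge e^{-2/3}\psi(b)$. The right-hand side is then negative, because $\frac12e^{1/2}<2e^{-2/3}$. If $h|b|>1/2$, then $-b^2/2+h|b|\le-1/(8h^2)+1/2$, which gives the required bound. ∎

To apply this lemma repeatedly, we must keep $\sum ss^\top$ small. We do so by updating a pair of symmetric matrices $(\Lambda,A)$, initially $(0,I)$. For $j=0,1,\dots$, let $\Pi_j$ be the spectral projection of $\Lambda$ for the interval $[j,j+1)$. The *update by a vector* $p$ with $\|p\|\le1$ is

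$$\Lambda^+:=\Lambda+\sum_j\Pi_jpp^\top\Pi_j,\qquad A^+:=A+\big(e^{\Lambda^+}-e^{\Lambda}\big)_+, \tag{5}$$

where $(\cdot)_+$ denotes the positive part of a symmetric matrix.

**Lemma 2.3.** *Each update satisfies $A^+\succeq A\succeq I$ and $\operatorname{tr}(A^+-A)\le8\|p\|_A^2$. If $A$ is the matrix obtained after updates by $p_1,\dots,p_k$, then*

$$\sum_{t=1}^kp_tp_t^\top\preceq(1+\ln\|A\|)^2I.$$

*Proof.* Both matrices increase, and $A\succeq e^\Lambda$ holds by induction. The range of $\Pi_j$ is invariant under $\Lambda$ and $\Lambda^+$, and on it both matrices are at most $(j+2)I$. Apply the identity

$$e^{\Lambda^+}-e^\Lambda=\int_0^1e^{t\Lambda^+}(\Lambda^+-\Lambda)e^{(1-t)\Lambda}\,dt$$

on each range. It shows that the trace norm of $e^{\Lambda^+}-e^\Lambda$ is at most

$$\sum_je^{j+2}\|\Pi_jp\|^2\le e^2\langle e^\Lambda p,p\rangle\le8\|p\|_A^2.$$

Now let $(\Lambda,A)$ be the final pair, and put $J:=1+\ln\|A\|$. Since $\|\Lambda\|\le J-1$, at most $J$ projections are nonzero in any update. The Cauchy–Schwarz inequality gives $pp^\top\preceq J\sum_j\Pi_jpp^\top\Pi_j$. Summing over the updates yields $\sum_tp_tp_t^\top\preceq J\Lambda\preceq J^2I$. ∎

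We turn to cuts. For a nonempty compact convex set $K$ and $r>0$, consider the log-concave measure

$$\tau(dz):=\exp\Big(-\frac{d(z;K)^2}{2r^2}\Big)dz. \tag{6}$$

We use three known inequalities.

* **McMullen's bound for the Wills functional** [14, 23]: $\tau(\mathbb R^n)\le(2\pi r^2)^{n/2}e^{\omega(K)/r}$.
* **Grünbaum's inequality** [13, Lemma 5.12]: under a log-concave probability density, every halfspace containing the centroid has probability at least $1/e$.
* **Šidák's inequality** [22]: centered jointly Gaussian variables $X_j$ satisfy $\mathbb P(|X_j|\le t_j\text{ for all }j)\ge\prod_j\mathbb P(|X_j|\le t_j)$.

**Lemma 2.4.** *Let $P_0=\mathbb R^n$. For $j=1,\dots,M$, let $x_j$ be the $\tau$-centroid of $P_{j-1}$, let $c_j\ne0$, and put*

$$P_j:=\{z\in P_{j-1}\mid\langle c_j,z-x_j\rangle\le0\}.$$

*Suppose that $\xi\in K$ and $A\succeq I$ satisfy $\langle c_j,x_j-\xi\rangle\ge2r\|c_j\|_{A^{-1}}$ for all $j$. Then*

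$$M\le\frac52\Big(\frac{\omega(K)}r+\frac12\operatorname{tr}(A-I)\Big).$$

*Proof.* The first two inequalities give

$$\tau(P_M)\le0.633^M(2\pi r^2)^{n/2}e^{\omega(K)/r}.$$

On the other hand, $d(z;K)\le\|z-\xi\|_A$, so

$$\tau(P_M)\ge(2\pi r^2)^{n/2}(\det A)^{-1/2}\,\mathbb P\big(\xi+rA^{-1/2}g\in P_M\big).$$

The last event occurs whenever $|\langle c_j,A^{-1/2}g\rangle|\le2\|c_j\|_{A^{-1}}$ for all $j$. By Šidák's inequality, its probability is at least $0.954^M$. Compare the two estimates, using $\ln\det A\le\operatorname{tr}(A-I)$ and $\ln(0.954/0.633)>2/5$. ∎

## 3. An adaptive smoothing algorithm for sums of convex functions

In this section $f=\sum_i\lambda_if_i$ is a finite sum with $\lambda_i>0$ and $\sum_i\lambda_i=1$. We assume the following, with known sets and known numbers $\alpha,\beta>0$.

**(A1)** Each $f_i\colon\mathbb R^n\to\mathbb R$ is convex. Its subgradients lie in a compact convex set $F_i$ with $0\in\operatorname{int}F_i$ and $\omega(F_i)\le\beta$.

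**(A2)** The minimum $f_{\min}$ of $f$ over $\mathbb R^n$ is attained in a compact convex set $K$ with $\omega(K)\le\alpha$.

We first give a procedure that tests a level $v$ with tolerance $\varepsilon>0$. Its parameters are

$$S:=2+\sqrt{\frac{\alpha\beta}\varepsilon},\qquad L:=6+2\ln S,\qquad Q:=3S\sqrt L,$$

$$\eta:=\frac{\varepsilon S}{\beta\sqrt L},\qquad\mu:=\frac{\eta^2}\varepsilon,\qquad\rho:=3L\eta.$$

They satisfy

$$\rho\beta=Q\varepsilon,\qquad\frac\alpha\eta\le\frac Q3,\qquad\mu\beta=\frac{S\eta}{\sqrt L}. \tag{7}$$

Let $\tau$ be the measure (6) with $r:=\eta/8$.

**Algorithm 1.**

INPUT: $v$, $\varepsilon$.

INITIALIZE: $P:=\mathbb R^n$, $X:=0\in\mathbb R^n$, and $k:=M:=R:=0$. For each $i$, set $W_i:=0$, $C_i:=\rho^2I$, and $(\Lambda_i,A_i):=(0,I)$.

Repeat the following.

1. Let $x$ be the $\tau$-centroid of $P$. Find a minimizer $z$ of $\sum_i\lambda_i\Phi_{F_i}(z+W_i,C_i)$, and set $y_i:=\nabla\Phi_{F_i}(z+W_i,C_i)$.

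2. For each $i$, evaluate (4) for $f_i$ at $x$ with center $y_i$ and matrix $B_i:=A_i+\nu_iI$. Try $\nu_i=0,1,3,7,\dots$ until the step satisfies $\|s_i\|\le\eta$. From the accepted evaluations form
$$V:=\sum_i\lambda_i\widetilde f_i(x),\qquad\bar u:=\sum_i\lambda_iu_i,\qquad E:=\sum_i\lambda_i\|s_i\|_{B_i}^2.$$

3. *Cut.* If $V>v+\varepsilon$, set $P:=\{\xi\in P\mid\langle\bar u,\xi-x\rangle\le0\}$ and $M:=M+1$. If moreover $\bar u=0$ or $M>27Q$, stop and report that $f_{\min}>v$.

4. *Dual update.* If $V\le v+\varepsilon$, then for each $i$ set
$$W_i:=W_i+s_i,\qquad C_i:=C_i-4s_is_i^\top,$$
and update $(\Lambda_i,A_i)$ by $s_i/\eta$ according to (5). Set
$$X:=X+x,\qquad k:=k+1,\qquad R:=R+1+\frac E{2\eta^2}.$$
If $R\ge Q$, stop and return $\widehat x:=(X+z)/k$.

The minimization in step 1 is a smoothed Fermat–Torricelli problem for the points $-W_i$. It requires no access to the functions $f_i$.

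**Lemma 3.1.** *Under* (A1) *and* (A2), *Algorithm* 1 *is well defined and makes $O(S\ln^{3/2}S)$ evaluations of each $f_i$. In every iteration:*

(i) $y_i\in F_i$ *and* $\sum_i\lambda_iy_i=0$;

(ii) *if $\nu_i>0$, then* $\|s_i\|>\eta/2$;

(iii) $C_i\succeq5L^2\eta^2I$, *both before and after the update.*

*Proof.* We argue by induction over the iterations. Suppose that the matrices $C_i$ are positive definite. The function minimized in step 1 is then differentiable, and it is coercive because $0\in\operatorname{int}F_i$. Thus $z$ exists, and (i) holds.

Proposition 2.1(iii), (3), and (7) show that every trial step satisfies

$$(1+\nu_i)\|s_i\|^2\le\|s_i\|_{B_i}^2\le\sqrt{2\pi/L}\;S\eta\,\|s_i\|. \tag{8}$$

Since $L>2\pi$, step 2 ends after at most $2+\log_2S$ trials. Passing from one trial to the next adds $(1+\nu_i)I\preceq B_i$ to $B_i$. Hence (ii) follows from Proposition 2.1(iv).

There are at most $Q+1\le4S\sqrt L$ dual updates. By (8) and Lemma 2.3, each increases $\operatorname{tr}A_i$ by at most $8S\sqrt{2\pi/L}$. Therefore

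$$\|A_i\|\le1+32\sqrt{2\pi}\,S^2\le81S^2,$$

and $1+\ln\|A_i\|\le L$. By Lemma 2.3, the sum of the matrices $s_is_i^\top$ over the dual updates is at most $L^2\eta^2I$. Since $\rho^2=9L^2\eta^2$, this proves (iii) and completes the induction.

Finally, there are at most $28Q+2$ iterations, which gives the stated count. ∎

**Proposition 3.2.** *Assume* (A1) *and* (A2). *If Algorithm* 1 *returns $\widehat x$, then $f(\widehat x)\le v+3\varepsilon$. If it stops in step* 3, *then $f_{\min}>v$.*

*Proof.* Suppose first that $\widehat x$ is returned. Index the dual updates by $t=1,\dots,k$. Let $\Psi_t$ be the value of $\sum_i\lambda_i\Phi_{F_i}(z+W_i,C_i)$ just after update $t$, with the point $z$ of that iteration. Put $\Psi_0:=\rho\beta=Q\varepsilon$. Taking $z=0$ shows that $\Psi_0$ bounds the initial minimum in step 1.

By Lemma 3.1(iii), Lemma 2.2 applies with $h=1/(\sqrt5L)$. Its error term is at most

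$$\sqrt{2\pi}\,\beta\eta\,e^{-5L^2/8}\le\varepsilon Se^{-L}\le\varepsilon.$$

Minimizing again in $z$ can only decrease the sum, so

$$\Psi_t\le\Psi_{t-1}+\sum_i\lambda_i\langle y_{t,i},s_{t,i}\rangle+\varepsilon. \tag{9}$$

Proposition 2.1(i) and the test in step 4 give

$$\sum_i\lambda_i\big[f_i(x_t-s_{t,i})+\langle y_{t,i},s_{t,i}\rangle\big]\le v+\varepsilon-\frac{\varepsilon E_t}{2\eta^2}. \tag{10}$$

At termination,

$$\widehat x-\frac1k\sum_{t=1}^k(x_t-s_{t,i})=\frac{z+W_i}k.$$

Assumption (A1) implies that $f_i(a)\le f_i(b)+\sigma_{F_i}(a-b)$ for all $a,b$. Using convexity and $\sigma_{F_i}\le\Phi_{F_i}$, and then (9) and (10), we obtain

$$kf(\widehat x)\le\sum_{t=1}^k\sum_i\lambda_if_i(x_t-s_{t,i})+\Psi_k\le k(v+2\varepsilon)-\varepsilon(R-k)+Q\varepsilon.$$

Since $R\ge Q$, the first assertion follows.

For the second assertion, suppose that $f_{\min}\le v$, and let $\xi\in K$ be a minimizer. Consider an iteration in which a cut is made. Averaging Proposition 2.1(ii) and using $V>v+\varepsilon$ gives

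$$\mu\langle\bar u,x-\xi\rangle\ge\eta^2+E/2. \tag{11}$$

In particular, $\bar u\ne0$. By Lemma 3.1(i),

$$\mu\bar u=\sum_i\lambda_iA_is_i+\sum_i\lambda_i\nu_is_i.$$

Put $\bar A:=\sum_i\lambda_iA_i\succeq I$, and split $E=E'+E''$, where

$$E':=\sum_i\lambda_i\|s_i\|_{A_i}^2,\qquad E'':=\sum_i\lambda_i\nu_i\|s_i\|^2.$$

For every vector $w$, the Cauchy–Schwarz inequality gives $\sum_i\lambda_i\langle A_is_i,w\rangle\le\sqrt{E'}\,\|w\|_{\bar A}$. Lemma 3.1(ii) gives $\sum_i\lambda_i\nu_i\|s_i\|\le2E''/\eta$. Consequently,

$$\mu\|\bar u\|_{\bar A^{-1}}\le\sqrt{E'}+\frac{2E''}\eta\le\eta+\frac{2E}\eta\le\frac4\eta\Big(\eta^2+\frac E2\Big).$$

Together with (11), this yields

$$\langle\bar u,x-\xi\rangle\ge\frac\eta4\|\bar u\|_{\bar A^{-1}}=2r\|\bar u\|_{\bar A^{-1}}.$$

The matrix $\bar A$ only increases, so the same inequality holds for all earlier cuts with the current $\bar A$. By Lemma 2.3,

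$$\operatorname{tr}(\bar A-I)\le\frac8{\eta^2}\sum_tE_t\le16R<16Q.$$

Lemma 2.4 and (7) now give $M\le\frac52\big(\frac83Q+8Q\big)<27Q$. Thus the algorithm cannot stop in step 3. ∎

**Theorem 3.3.** *Assume* (A1) *and* (A2), *and let $\varepsilon>0$. A point $x\in\mathbb R^n$ with $f(x)\le f_{\min}+\varepsilon$ can be found deterministically with $O(S\ln^{3/2}S)$ evaluations of* (4) *for each $f_i$, where $S=2+\sqrt{\alpha\beta/\varepsilon}$.*

*Proof.* Choose $x_0\in K$, and evaluate each $f_i$ at $x_0$ with $y=0$, $B=I$, and $\mu=\alpha/\beta$. Let $V_0$ be the weighted mean of the values. By (3),

$$V_0\le f(x_0)\le V_0+\pi\alpha\beta\qquad\text{and}\qquad f(x_0)-f_{\min}\le2\pi\alpha\beta.$$

We thus have a point $x$ and numbers $a,\Delta$ with

$$a\le f_{\min}\le f(x)\le a+\Delta,\qquad\Delta=3\pi\alpha\beta.$$

Run Algorithm 1 with level $v=a+\Delta/4$ and tolerance $\Delta/6$. If it returns a point, replace $x$ by that point. Otherwise replace $a$ by $v$. By Proposition 3.2, the displayed inequalities now hold with $3\Delta/4$ in place of $\Delta$. Repeat until $\Delta\le\varepsilon$.

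A run with $\varepsilon<\Delta\le3\pi\alpha\beta$ uses $O(\sqrt{\alpha\beta/\Delta}\,\ln^{3/2}S)$ evaluations of each function. These bounds form a geometric series with sum $O(S\ln^{3/2}S)$. ∎

## 4. Generalized Fermat–Torricelli problems involving sets

We return to problem (1), with an arbitrary dynamic, closed convex targets, and a compact convex constraint set.

**Theorem 4.1.** *Let $\varepsilon>0$ and $S:=2+\sqrt{\omega(\Omega)\omega(F)/\varepsilon}$. A deterministic method that knows $F$ and $\Omega$ can find $x\in\Omega$ with $T(x)\le T^*+\varepsilon$ using $O(S\ln^{3/2}S)$ evaluations of* (2) *per target.*

*Proof.* We may assume that $\Omega$ is not a singleton. Define

$$f_0(x):=\min_{w\in\Omega}\sigma_F(w-x)=d_{-F}(x;\Omega),\qquad f:=\frac12f_0+\frac12T.$$

If $w\in\Omega$ attains the minimum defining $f_0(x)$, then

$$T(w)\le T(x)+\sigma_F(w-x)=2f(x). \tag{12}$$

Since $2f=T$ on $\Omega$, it follows that $f_{\min}=T^*/2$ and that this value is attained in $\Omega$.

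The subgradients of $f_0$ lie in $-F$, and those of $d_F(\cdot;\Omega_i)$ lie in $F$. Hence Theorem 3.3 applies with $K=\Omega$, $\alpha=\omega(\Omega)$, and $\beta=\omega(F)$. Evaluations of $f_0$ involve only known sets. Find $x$ with $f(x)\le f_{\min}+\varepsilon/2$, and return the point $w$ in (12). ∎

To obtain a bound valid for every dynamic, we use the theorem of Figiel and Tomczak-Jaegermann [8] together with Pisier's estimate of the $K$-convexity constant; see [20, Chapters 2 and 3]. For every origin-symmetric convex body $G\subset\mathbb R^n$ with polar $G^\circ$, these results provide an invertible matrix $U$ such that

$$\omega(UG^\circ)\,\omega(U^{-\top}G)\le c_0\,n\ln(n+1), \tag{13}$$

where $c_0$ is an absolute constant.

**Theorem 4.2.** *Let $0<\delta\le1$. For every dynamic $F$ and every number of targets, a deterministic method that knows $F$ and $\Omega$ can solve* (1) *to relative accuracy $\delta$ using*

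$$O\left(\sqrt{\frac{n\ln(n+1)}\delta}\ \ln^{3/2}\frac{2n}\delta\right)$$

*evaluations of* (2) *per target.*

*Proof.* We may assume that $D>0$. Let $G:=\operatorname{conv}(F\cup-F)$, and fix $x_0\in\Omega$. The definition of $D$ gives $\Omega-x_0\subset DG^\circ$.

Choose $U$ as in (13), and replace $\Omega$, $\Omega_i$, and $F$ by $U\Omega$, $U\Omega_i$, and $U^{-\top}F$. This preserves generalized distances. It also maps quadratic prox-functions to quadratic prox-functions, so one evaluation for the new problem is one evaluation for the original problem. Gaussian width is monotone and translation invariant, whence

$$\omega(U\Omega)\,\omega(U^{-\top}F)\le c_0Dn\ln(n+1).$$

Apply Theorem 4.1 with $\varepsilon=\delta D$. ∎

*Example* 4.3. The product of the widths can be much smaller than $Dn$. Suppose that distances are measured in the $\ell_\infty$-norm and that $\Omega$ is the probability simplex. Both $F$ and $\Omega$ are convex hulls of at most $2n$ unit vectors, so $\omega(\Omega)\omega(F)\le2\ln(2n)$. Theorem 4.1 then gives $\varepsilon^{-1/2}$ evaluations per target, up to logarithms in $n$ and $1/\varepsilon$, for arbitrary closed convex targets. The standard smoothing bound is of order $\varepsilon^{-1}$.

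## 5. Lower bounds

In this section we allow more powerful access to the targets. A *query* to a compact convex target $\Omega_i$ is any convex function $h\colon\mathbb R^n\to\mathbb R$. An *answer* is a pair $(w,u)$ with

$$w\in\Omega_i,\qquad u\in N(w;\Omega_i),\qquad-u\in\partial h(w),$$

where $N(w;\Omega_i)$ is the normal cone. Thus $w$ minimizes $h$ over $\Omega_i$, and $u$ certifies this. If there are several answers, the oracle may return any of them. A *round* consists of one query to each target.

Euclidean projections and the generalized projections of [16] are queries. An evaluation of (2) is also obtained from one query. Indeed, take

$$h(w):=\max_{u\in F}\Big\{\langle x-w,u\rangle-\frac\mu2\|u-y\|_{B^{-1}}^2\Big\}.$$

An answer $(w,u)$ is then a saddle point of the expression in braces. Hence $h(w)$ is the value in (2), and $u$ is the maximizer.

**Theorem 5.1.** *There is an absolute constant $c_1$ with the following property. If $N\ge1$, $n\ge2$, and $n\ge c_1N\ln n$, then there are origin-symmetric convex bodies $F,\Omega\subset\mathbb R^n$ satisfying*

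$$\omega(\Omega)\omega(F)\le c_1N^2\ln n,\qquad D\le c_1\Big(1+\sqrt{\frac{N^3\ln n}n}\Big). \tag{14}$$

*Moreover, for every deterministic method that knows $F$ and $\Omega$ and uses $N$ rounds, there are compact convex targets $\Omega_1,\Omega_2\subset\Omega$ and valid answers for which $T^*=0$ and the output satisfies $T(\widehat x)\ge1/2$.*

*Proof.* Put $\ell:=N+1$ and $\theta:=18\sqrt{\ell\ln(2n)/n}$. For large $c_1$ we have $\theta\le1/8$.

*Step 1: a tree of almost orthonormal vectors.* Consider words of length at most $\ell$ over the alphabet $\{\pm1,\dots,\pm n\}$. To each word $\nu$ of length less than $\ell$, attach an independent $n\times n$ matrix $G_\nu$ with independent centered Gaussian entries of variance $1/n$. For a letter $j$, let $b_{\nu j}$ be $\operatorname{sign}(j)$ times column $|j|$ of $G_\nu$.

For $k\le n$, the singular values of an $n\times k$ matrix with such entries lie within $\sqrt{k/n}+t$ of $1$, except with probability at most $2e^{-nt^2/2}$ [5, Theorem II.13]. Apply this with $t=1$ to the at most $(2n)^\ell$ matrices $G_\nu$. Apply it also with $k\le2\ell$ and $t=4\sqrt{\ell\ln(2n)/n}$ to the columns used by each of the $(2n)^{2\ell}$ pairs of words of length $\ell$. For large $c_1$, a union bound lets us fix the matrices so that:

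(a) $\|G_\nu\|\le3$ for every $\nu$;

(b) for any two words, the Gram matrix of the distinct columns used by their prefixes is within $\theta$ of the identity in operator norm.

*Step 2: the sets $F$ and $\Omega$.* Write $\nu|t$ for the prefix of length $t$, and put

$$p_\nu:=\sum_{t=1}^{|\nu|}b_{\nu|t},\qquad q_\nu:=\sum_{t=1}^{|\nu|}(-1)^tb_{\nu|t}.$$

If the columns were orthonormal, $\langle p_\nu,q_{\nu'}\rangle$ would be an alternating sum over the common prefix plus at most one further term $\pm1$. Property (b) therefore gives

$$\|p_\nu\|,\ \|q_\nu\|\le2\sqrt\ell,\qquad|\langle p_\nu,q_{\nu'}\rangle|\le2+\theta\ell.$$

With $r:=5\theta\sqrt\ell$, define

$$\Omega:=\operatorname{conv}\{\pm p_\nu\}+r\mathbb B,\qquad F:=\operatorname{conv}\{\pm q_\nu\}+r\mathbb B.$$

The convex hull of $J$ vectors of norm at most $a$ has Gaussian width at most $a\sqrt{2\ln J}$. Hence both widths are $O(\ell\sqrt{\ln n})$. Also,

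$$D\le2\big(2+\theta\ell+4r\sqrt\ell+r^2\big)=O(1+\theta\ell).$$

This proves (14).

*Step 3: choosing orthogonal directions.* We construct a word one letter at a time, together with unit vectors $a_1,\dots,a_\ell$. Each $a_t$ can be made orthogonal to any prescribed subspace $Z$ of dimension at most $3\ell$, as follows.

Let $\nu$ be the current word, of length $t-1$. By (a), some column $b$ of $G_\nu$ has a projection onto $Z$ of squared norm at most $27\ell/n\le\theta^2$. Subtract this projection and normalize. Since $|\|b\|-1|\le\theta$, the resulting unit vector $a\perp Z$ satisfies $\|a-b\|\le3\theta$.

We may take $(a_t,b_t)$ to be either $(a,b)$ or $(-a,-b)$, extending the word by the corresponding letter. Consider

$$\Big\|\sum_{j\le t}(a_j-b_j)\Big\|^2+\Big\|\sum_{j\le t}(-1)^j(a_j-b_j)\Big\|^2.$$

Its increment at stage $t$ is $2\|a-b\|^2$ plus a term that changes sign with our choice. We can therefore keep each increment at most $18\theta^2$. Since $18\theta^2\ell\le r^2$,

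$$\sum_{j\le t}a_j\in\Omega,\qquad\pm\sum_{j\le t}(-1)^ja_j\in F\qquad\text{for all }t\le\ell. \tag{15}$$

*Step 4: the targets and the answers.* Constraint $1$ is $\langle a_1,x\rangle=1$. For $2\le t\le\ell$, constraint $t$ is $\langle a_t-a_{t-1},x\rangle=0$. Let $\Omega_1$ consist of the points of $\Omega$ satisfying the odd constraints, and let $\Omega_2$ consist of those satisfying the even constraints.

The vectors are chosen while the method runs. In round $t$, proceed in this order.

1. Answer the query to the target that does not have constraint $t$, using only its constraints of index less than $t$.
2. Choose $a_t$ orthogonal to $a_1,\dots,a_{t-1}$ and to all points $w$ returned so far.
3. Answer the other query, using only that target's constraints of index at most $t$.

The truncated targets are compact and, by (15), nonempty, so answers exist. After the method outputs $\widehat x$, choose $a_\ell$ orthogonal to the earlier vectors $a_t$, to all returned points, and to $\widehat x$. Every subspace used has dimension at most $3N+1\le3\ell$.

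Each constraint omitted from an answer involves only vectors chosen later, and these are orthogonal to the returned point. That point therefore belongs to the final target. A normal to the truncated target is also a normal to the smaller final target. Thus all answers are valid.

*Step 5: the error.* The point $\sum_{t\le\ell}a_t$ belongs to both targets, so $T^*=0$. Put $a_0:=0$ and

$$y_1:=\sum_{t\text{ odd}}(a_t-a_{t-1}),\qquad y_2:=\sum_{t\text{ even}}(a_t-a_{t-1}),$$

with $1\le t\le\ell$. By (15), $\pm y_1,\pm y_2\in F$. Moreover, $y_1+y_2=a_\ell\perp\widehat x$. For $w_1\in\Omega_1$ and $w_2\in\Omega_2$, we have $\langle y_1,w_1\rangle=1$ and $\langle y_2,w_2\rangle=0$. Hence

$$\sigma_F(\widehat x-w_1)+\sigma_F(\widehat x-w_2)\ge\langle y_1,w_1-\widehat x\rangle+\langle y_2,w_2-\widehat x\rangle=1.$$

This gives $T(\widehat x)\ge1/2$. ∎

**Corollary 5.2.** *There is an absolute constant $c>0$ such that the following hold for deterministic methods, already with two targets.*

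(i) *For all sufficiently large $S$, solving every instance with $2+\sqrt{\omega(\Omega)\omega(F)/\varepsilon}\le S$ to accuracy $\varepsilon$, in every dimension, requires at least $cS/\sqrt{\ln S}$ rounds.*

(ii) *If $n$ is sufficiently large and $(\ln n)/n\le\delta\le c$, then for some $F,\Omega\subset\mathbb R^n$, relative accuracy $\delta$ requires at least $c\,(n/\ln n)^{1/3}\delta^{-2/3}$ rounds.*

*Proof.* For (i), apply Theorem 5.1 with $\varepsilon=1/4$, $N=\lfloor cS/\sqrt{\ln S}\rfloor$, and $n=N^2$. For small $c$ and large $S$, the dimension condition holds, and (14) places the instance in the stated class.

For (ii), take $N=\lfloor c(n/\ln n)^{1/3}\delta^{-2/3}\rfloor$. Then $N\le cn/\ln n$, so Theorem 5.1 applies for small $c$. By (14), $\delta D\le c_1(c+c^{3/2})$, which is less than $1/2$ for small $c$. ∎

*Remark* 5.3. Theorem 4.1 is thus optimal among deterministic methods within a factor $O(\ln^2S)$. In terms of $n$ and $\delta$ alone, Theorem 4.2 and Corollary 5.2(ii) differ by a factor $(n\delta)^{1/6}$, apart from logarithms. We do not know whether either of these two bounds is sharp.
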